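# A short proof of Kahalé's super-replication theorem via averaging of risk-neutral probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Kahalé's theorem on calculating the best super-replicating price of a derivative in terms of $l$ liquid derivatives in discrete time. We keep his assumptions: small static positions have a bounded super-hedging cost, slightly perturbed market prices can be calibrated, and a subroutine calculates super-hedging costs, each attained by a risk-neutral probability. The original proof invokes Vaidya's cutting plane theorem and then linear programming duality. We replace both by an explicit averaging step that raises a log-determinant potential by a constant. Precision $\epsilon$ is reached after $O(l\ln K)$ calls to the subroutine and $O(l^3)$ exact arithmetic operations per call, where $K$ is $1/\epsilon$ times an explicit function of the data. A nearly optimal hedge and an exactly calibrated, nearly optimal model are obtained together.

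Keywords: Robust hedging, model risk, convex programming, cutting planes, accuracy certificates.

## 1 Introduction

Two models that agree on the prices of liquid options can disagree on the price of an exotic derivative. The cheapest hedge that works in every scenario bounds the price in all such models. Under the three assumptions recalled in Subsection 3.1, (Kahalé 2016, Theorem 3.2) calculates this bound with precision $\epsilon$, along with a hedge and a calibrated model. With $l$ liquid derivatives, the number of iterations is $l$ times a logarithmic factor. Each iteration costs one call to a super-hedging subroutine and $O(l^3)$ further operations. The difficult part is to obtain these two bounds simultaneously, and the original proof takes it from (Vaidya 1996).

The classical elementary arguments give only one of the two bounds. The ellipsoid method (Grötschel, Lovász and Schrijver 1981) has cheap iterations, but their number is quadratic in $l$. Cutting through the centroid (see (Bertsimas and Vempala 2004)) or through the center of the largest inscribed ellipsoid (Tarasov, Khachiyan and Erlikh 1988) gives the right number of iterations, but these points are expensive to calculate. The simple method of (Dadush, Hojny, Huiberts and Weltge 2020) has an iteration bound polynomial in $1/\epsilon$.

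Vaidya's method achieves both bounds by tracking the minimizer of the volumetric barrier with Newton steps. See (Anstreicher 1997) for a streamlined analysis and (Bubeck 2015, Section 2.3) for an exposition with exact centers. Later methods (Lee, Sidford and Wong 2015, Jiang, Lee, Song and Wong 2020, Ene and Nguyen 2026, Obozov and Gasnikov 2026) reduce the dependence of the running time on the dimension. They also track a center, and must show that it can be recovered after cuts are added or deleted. Finally, the calibrated model is an accuracy certificate in the sense of (Nemirovski, Onn and Rothblum 2010). It is extracted by a separate linear program in (Kahalé 2016) and, for general convex problems, in (Gladin, Gasnikov and Dvurechensky 2025).

This paper proves Kahalé's theorem without calculating any center. We maintain a calibrated mixture of risk-neutral probabilities. Each answer of the subroutine yields a second calibrated mixture, and we average the two. The query is chosen so that, to first order, our lower bound on the progress does not depend on the answer. One matrix identity then bounds both the first-order gain and the second-order loss.

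Several ingredients come from earlier work. Our variables are the dual variables of the inscribed ellipsoid problem, and are related to the weights of (Lewis 1978). The closest construction we know is in (Zhou 2026, Sections 2.3 and 3.2). It uses these variables, and the same linear tilting of the old weights to balance a new cut, to bound the effect of a single cut through the exact center. Raising a determinant by averaging follows (Frank and Wolfe 1956) and (Khachiyan 1996). Discarding the cut with the least effect on a determinant is Vaidya's idea, and discarded cuts also keep a frozen weight in (Obozov and Gasnikov 2026). What we have not found elsewhere is the query rule and the proof that averaging makes constant progress from every admissible state, centered or not.

Section 2 fixes the notation. Section 3 gives the algorithm and proves the theorem. Section 4 removes the square roots from the algorithm, and Section 5 concludes. Two routine proofs are given in the appendix.

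## 2 Preliminaries

### 2.1 The modelling framework

We use the setting of (Kahalé 2016, Section 2), with no interest rates or dividends. The prices of the basic securities at time-steps $0,\dots,m$ are functions $X_0,\dots,X_m$ from a non-empty set $\Omega$ to $\mathbb R^d$, with $X_0$ constant. A derivative is a real function on $\Omega$. A gains function is a derivative of the form $\sum_{i=1}^m\xi_i^T(X_i-X_{i-1})$, where $\xi_i$ is a function of $X_0,\dots,X_{i-1}$. A finitely supported probability on $\Omega$ is risk-neutral if every gains function has mean zero under it. These probabilities form a convex set $\mathbb P$.

### 2.2 The super-replicating price

A derivative $\psi'$ super-replicates $\psi$ if $\psi\le\psi'+g$ on $\Omega$ for some gains function $g$. The super-hedging cost $c(\psi)$ is the infimum of the constants that super-replicate $\psi$. Taking expectations shows that $E_P(\psi)\le c(\psi)$ for $P\in\mathbb P$.

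Fix a derivative $\psi$ and a vector $\phi$ of $l\ge1$ derivatives with price vector $\pi$. The best super-replicating price $\pi_{\sup}$ is the infimum of the costs $\beta^T\pi+\gamma$ of the portfolios $\beta^T\phi+\gamma$ that super-replicate $\psi$. Set
$$V=\{(\beta,\gamma)\in\mathbb R^l\times\mathbb R:\ c(\psi-\beta^T\phi)\le\gamma\}.$$
Every super-replicating portfolio belongs to $V$, and every element of $V$ super-replicates $\psi$ once $\gamma$ is increased by any positive amount. Therefore
$$\pi_{\sup}=\inf_{(\beta,\gamma)\in V}\beta^T\pi+\gamma.\tag{2.1}$$
For $(\beta,\gamma)\in V$ and $P\in\mathbb P$ we have $E_P(\psi-\beta^T\phi)\le\gamma$, that is,
$$E_P(\psi)-\beta^T(E_P(\phi)-\pi)\le\beta^T\pi+\gamma.\tag{2.2}$$
In particular, $E_P(\psi)\le\pi_{\sup}$ if $P$ is calibrated, meaning that $E_P(\phi)=\pi$.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. The identity matrix of order $l$ is $\mathrm{Id}$, and its columns are $e_1,\dots,e_l$. Running times count exact arithmetic operations and comparisons. Square roots count as operations in Section 3, and Section 4 shows that they can be avoided.

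## 3 Super-replication via averaging

### 3.1 General assumptions

We are given $\epsilon\in(0,1)$, $\delta\in(0,1/2]$ and $q>0$. The following assumptions are those of (Kahalé 2016).

**A1.** If $\|\beta\|\le\delta$, then $c(\psi-\beta^T\phi)\le q$.

**A2.** Each of the $2l$ vectors $\pi\pm\delta e_j$ equals $E_P(\phi)$ for some $P\in\mathbb P$ with $E_P(\psi)\ge-q$.

**A3.** A subroutine with running time $\mathcal T$ takes any $\beta\in\mathbb R^l$ and returns $c(\psi-\beta^T\phi)$ and $E_P(\phi)$, for some $P\in\mathbb P$ such that $E_P(\psi-\beta^T\phi)=c(\psi-\beta^T\phi)$.

Set
$$R_0=\frac{2q+1}{\delta},\qquad R_1=\frac{4(1+q)\sqrt l\,(1+\|\pi\|)}{\delta},\qquad K=\frac{2(1+q)(1+\|\pi\|)}{\epsilon\delta}.$$

### 3.2 The convex program

By A1, $(0,q)\in V$. Hence $\pi_{\sup}$ is also the infimum of $\beta^T\pi+\gamma$ over
$$V'=\{(\beta,\gamma)\in V:\ \beta^T\pi+\gamma\le q+1\}.$$
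This is the convex program to be solved. The next lemma follows by substitution in (2.2); see Appendix A.

**Lemma 3.1.** *Under A1 and A2, for $(\beta,\gamma)\in V$ and $P\in\mathbb P$,*
$$-q+\delta\|\beta\|_\infty\le\beta^T\pi+\gamma,\tag{3.1}$$
$$\delta\|E_P(\phi)-\pi\|\le q+\|\pi\|-E_P(\psi).\tag{3.2}$$
*If $(\beta,\gamma)\in V'$, then $\|\beta\|_\infty\le R_0$ and $\|(\beta,\gamma)\|\le R_1$.*

Kahalé's theorem also asserts that $V'$ has a separation oracle. Given $y=(\beta,\gamma)$, such an oracle confirms that $y\in V'$, or returns $a\ne0$ with $a^Ty\le a^Tx$ for all $x\in V'$. Our algorithm does not need one, but we recall his construction for completeness.

If $\beta^T\pi+\gamma>q+1$, return $-(\pi,1)$. Otherwise call the subroutine at $\beta$, and confirm membership if $c(\psi-\beta^T\phi)\le\gamma$. In the remaining case return $a=(E_P(\phi),1)$, which satisfies $a^Ty<E_P(\psi)\le a^Tx$ for $x\in V$ by A3 and (2.2). As in (Kahalé 2016), we write the running time of this oracle as $\mathcal T+O(1)$. This convention leaves out the $O(l)$ cost of handling the vectors and forming $\beta^T\pi$.

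### 3.3 The algorithm

The state of the algorithm has three parts.

- A pair $(\beta^*,\gamma^*)\in V$ with cost $U={\beta^*}^T\pi+\gamma^*\le q$.
- A finite family $(P_i)_{i\in J}$ in $\mathbb P$, with weights $\lambda_i>0$. For each $P_i$ we store only its pricing error $a_i=E_{P_i}(\phi)-\pi\ne0$ and a number $h_i\le E_{P_i}(\psi)$.
- A set $I\subseteq J$ of active indices, with a vector $z_i\in\mathbb R^l$ for each $i\in I$.

Define
$$\Lambda=\sum_{i\in J}\lambda_i,\qquad D=\sum_{i\in J}\lambda_i(U-h_i),\qquad M=\sum_{i\in I}a_iz_i^T.$$
The matrix $M$ need not be symmetric. The state is *admissible* if
$$\sum_{i\in J}\lambda_ia_i=0,\qquad\|z_i\|\le\lambda_i\ \text{ for }i\in I,\qquad\det M>0,\tag{3.3}$$
and its *potential* is then
$$\Phi=\ln\det M-D.$$
In an admissible state, the mixture $P=\sum_{i\in J}(\lambda_i/\Lambda)P_i$ is risk-neutral and calibrated, and so
$$U-D/\Lambda\le E_P(\psi)\le\pi_{\sup}\le U.\tag{3.4}$$
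It therefore suffices to reach an admissible state with $D\le\epsilon\Lambda$.

Initially $(\beta^*,\gamma^*)=(0,q)$, and $I=J$ indexes the $2l$ probabilities of A2, so that the $a_i$ are the vectors $\pm\delta e_j$. Set $h_i=-q$, $\lambda_i=1/(4q)$ and $z_i=\lambda_ia_i/\delta$. Then $M=(\delta/(2q))\,\mathrm{Id}$ and $D=l$. This state is admissible and, as $2q/\delta\le K$, its potential satisfies
$$\Phi\ge-l\ln K-l.\tag{3.5}$$

While $D>\epsilon\Lambda$, the algorithm repeats the three steps below. In Steps 1 and 2, $M$ and $U$ denote the values at the start of the iteration, and
$$r_i=\|M^{-1}a_i\|,\qquad u_i=M^{-1}a_i/r_i.$$

1. *Query.* Call the subroutine at
$$\beta=(M^T)^{-1}\sum_{i\in I}(r_i+h_i-U)z_i.\tag{3.6}$$
It returns $\gamma=c(\psi-\beta^T\phi)$ and $E_{P_k}(\phi)$, where $k$ is a new index. Set $a_k=E_{P_k}(\phi)-\pi$ and $h_k=\gamma+\beta^TE_{P_k}(\phi)$, so that $h_k=E_{P_k}(\psi)$. The pair $(\beta,\gamma)\in V$ has cost $h_k-\beta^Ta_k$. If this is less than $U$, replace $(\beta^*,\gamma^*)$ by $(\beta,\gamma)$. If $a_k=0$, stop.

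2. *Average.* Set
$$\kappa=2+\sum_{i\in I}\frac{r_i}{\lambda_i}\|\lambda_iu_i-z_i\|^2,\qquad\theta=\frac1{16\kappa},$$
$$\mu_k=1/r_k,\qquad\mu_i=\lambda_i-z_i^Tu_k\ \text{ for }i\in I.$$
With the convention $\lambda_k=0$ and $z_k=0$, update
$$(\lambda_i,z_i)\leftarrow(1-\theta)(\lambda_i,z_i)+\theta(\mu_i,\mu_iu_i)\quad\text{for }i\in I\cup\{k\}.\tag{3.7}$$
Add $k$ to $I$ and to $J$.

3. *Deactivate.* If $|I|>100l$, recalculate $M$ and remove from $I$ an index that minimizes $z_i^TM^{-1}a_i$. This index stays in $J$ and keeps its weight.

### 3.4 The growth of the potential

**Proposition 3.1.** *Under A3, an iteration that starts in an admissible state and does not stop in Step 1 ends in an admissible state, and increases $\Phi$ by at least $1/200$.*

*Proof.* Unprimed symbols refer to the start of the iteration, and primed symbols to the end of Step 2.

*Admissibility.* Since $\|z_i\|\le\lambda_i$ and $\|u_k\|=1$, all the $\mu_i$ are non-negative. Thus (3.7) gives $\lambda_i'>0$ and $\|z_i'\|\le\lambda_i'$. Calibration is preserved because
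$$\sum_{i\in I\cup\{k\}}(\mu_i-\lambda_i)a_i=a_k/r_k-Mu_k=0.$$
As $a_i=r_iMu_i$, we have
$$M'=M\big(\mathrm{Id}+\theta(S-\mathrm{Id})\big),\qquad\text{where }S=\sum_{i\in I\cup\{k\}}\mu_ir_iu_iu_i^T.$$
The matrix $S$ is symmetric and positive semi-definite, so the eigenvalues of $\theta(S-\mathrm{Id})$ are at least $-\theta\ge-1/32$. Hence $\det M'>0$. Applying to these eigenvalues the inequality $\ln(1+x)\ge x-x^2$, valid for $x\ge-1/2$, we get
$$\Phi'-\Phi\ge\theta(\operatorname{tr}S-l)-(D'-D)-\theta^2\|S-\mathrm{Id}\|_F^2.\tag{3.8}$$

*The role of the query.* Step 1 ensures that $U'\le U$ and $U'-h_k\le-\beta^Ta_k$. We use the first bound for the old indices and the second for $k$, whose weight is $\theta/r_k$. This gives
$$D'-D\le-\theta\sum_{i\in I}(U-h_i)z_i^Tu_k-\theta\beta^TMu_k=-\theta\sum_{i\in I}r_iz_i^Tu_k,$$
where the equality follows from (3.6). The same sum appears in
$$\operatorname{tr}S=1+\sum_{i\in I}\lambda_ir_i-\sum_{i\in I}r_iz_i^Tu_k,$$
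and so it cancels in (3.8):
$$\Phi'-\Phi\ge\theta\Big(1+\sum_{i\in I}\lambda_ir_i-l\Big)-\theta^2\|S-\mathrm{Id}\|_F^2.\tag{3.9}$$

*Bounding the two terms.* Let $A$, $B$ and $C$ be the matrices whose columns, indexed by $i\in I$, are respectively
$$\sqrt{\lambda_ir_i}\;u_i,\qquad\sqrt{r_i/\lambda_i}\;z_i,\qquad\sqrt{r_i/\lambda_i}\;(z_i^Tu_k)\,u_i.$$
Then $\|A-B\|_F^2=\kappa-2$ and $AB^T=\sum_{i\in I}M^{-1}a_iz_i^T=\mathrm{Id}$. Consequently,
$$AA^T+BB^T=2\,\mathrm{Id}+(A-B)(A-B)^T.\tag{3.10}$$
Taking traces gives $\|A\|_F^2+\|B\|_F^2=2l+\kappa-2$. Each term on the left is at most $\sum_{i\in I}\lambda_ir_i$, and so
$$1+\sum_{i\in I}\lambda_ir_i-l\ge\kappa/2.\tag{3.11}$$
The right-hand side of (3.10) has operator norm at most $\kappa$. Hence $\|A\|\le\sqrt\kappa$, $\|B\|\le\sqrt\kappa$, and $\|C\|_F\le\|B^Tu_k\|\le\sqrt\kappa$. By the definition of the $\mu_i$,
$$S-\mathrm{Id}=u_ku_k^T+A(A-B)^T-AC^T,$$
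and therefore
$$\|S-\mathrm{Id}\|_F\le1+\sqrt{\kappa(\kappa-2)}+\kappa\le2\kappa.\tag{3.12}$$
Substituting (3.11) and (3.12) in (3.9) yields
$$\Phi'-\Phi\ge\frac{\theta\kappa}2-4\theta^2\kappa^2=\frac1{32}-\frac1{64}=\frac1{64}.$$

*Deactivation.* The numbers $\sigma_i={z_i'}^T(M')^{-1}a_i$, $i\in I'$, sum to $\operatorname{tr}((M')^{-1}M')=l$. An index $i$ removed in Step 3 thus has $\sigma_i\le1/100$. Its removal leaves the weights and $D'$ unchanged, and
$$\det(M'-a_i{z_i'}^T)=(1-\sigma_i)\det M'\ge0.99\det M'.$$
So the state remains admissible, and the potential falls by at most $\ln(100/99)\le1/99$. Finally, $1/64-1/99>1/200$. $\square$

### 3.5 The number of iterations

**Proposition 3.2.** *Under A1 and A2, an admissible state with $D>\epsilon\Lambda$ satisfies $\Phi\le l\ln K-l$.*

*Proof.* By (3.1), $U\ge-q$. Hence (3.2) gives $\delta\|a_i\|\le2q+\|\pi\|+(U-h_i)$ for $i\in J$, and so
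$$\sum_{i\in J}\lambda_i\|a_i\|\le\frac{(2q+\|\pi\|)\Lambda+D}{\delta}\le KD.$$
The sum of the singular values of a matrix is a norm, and its value at $a_iz_i^T$ is $\|a_i\|\|z_i\|\le\lambda_i\|a_i\|$. The singular values of $M$ therefore sum to at most $KD$. By the inequality of arithmetic and geometric means, $\det M\le(KD/l)^l$. Since $l\ln(D/l)\le D-l$, the claim follows. $\square$

We can now prove (Kahalé 2016, Theorem 3.2).

**Theorem 3.1.** *Assume A1, A2 and A3, and let $\epsilon\in(0,1)$. Then $V'$ lies in the ball of radius $R_1$ centered at $0$, and has a separation oracle with running time $\mathcal T+O(1)$, counted as in Subsection 3.2. The algorithm of Subsection 3.3 runs in $O(N(l^3+\mathcal T))$ time and makes at most $N$ calls to the subroutine, where*
$$N=1+\lfloor400\,l\ln K\rfloor=O\Big(l\ln\frac{(1+q)(1+\|\pi\|)}{\epsilon\delta}\Big).\tag{3.13}$$
*It yields $(\beta^*,\gamma^*)\in V'$ with $\|\beta^*\|_\infty\le R_0$. It also yields weights $w_i\ge0$, $i\in J$, with sum $1$, such that $P=\sum_{i\in J}w_iP_i$ is risk-neutral, $E_P(\phi)=\pi$, and*
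$$\pi_{\sup}\le{\beta^*}^T\pi+\gamma^*\le E_P(\psi)+\epsilon\le\pi_{\sup}+\epsilon.\tag{3.14}$$
*The same holds if $w$ is replaced by any optimal solution of the linear program*
$$\max\Big\{\sum_{i\in J}w_ih_i:\ w\ge0,\ \sum_{i\in J}w_i=1,\ \sum_{i\in J}w_ia_i=0\Big\},\tag{3.15}$$
*which has $O(N)$ variables and constraints. The portfolio ${\beta^*}^T\phi+\gamma^*+\epsilon$ super-replicates $\psi$ and costs at most $\pi_{\sup}+2\epsilon$.*

*Proof.* The two claims on $V'$ were established in Subsection 3.2.

Suppose that $D>\epsilon\Lambda$ after $n$ complete iterations. By (3.5) and Propositions 3.1 and 3.2, $n/200\le2l\ln K$. Hence at most $N$ iterations are started. Each handles at most $100l+1$ active indices, so forming $M$, inverting it and performing the updates takes $O(l^3)$ operations. Inactive weights never change. Thus $\Lambda$ and $\sum_{i\in J}\lambda_ih_i$, and with them $D$, can be updated in $O(l)$ operations per iteration. This gives the running time.

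If the algorithm ends with $D\le\epsilon\Lambda$, set $w_i=\lambda_i/\Lambda$. If it ends with $a_k=0$, add $k$ to $J$ and put all the weight on $k$; the final cost $U$ is then at most $h_k$. In both cases $w$ is feasible for (3.15), with value at least $U-\epsilon$. So is any optimal solution of (3.15). For any such weights, $P$ is risk-neutral and calibrated and, as in (3.4),
$$U-\epsilon\le E_P(\psi)\le\pi_{\sup}\le U.$$
This proves (3.14). The size of (3.15) follows from $|J|\le N+2l=O(N)$.

Since $(\beta^*,\gamma^*)\in V$ and $U\le q$, this pair belongs to $V'$, and Lemma 3.1 gives $\|\beta^*\|_\infty\le R_0$. The last claim follows from (3.14) and the observation preceding (2.1). $\square$

**Remark 3.1.** Theorem 3.1 is slightly stronger than the original statement. The bound (3.13) has no factor $l$ inside the logarithm. Also, the weights of the calibrated model are obtained within the stated running time, because (3.15) does not have to be solved.

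## 4 Avoiding square roots

The algorithm takes square roots only to calculate the $r_i$, and approximate values are enough. The following proposition is proved in Appendix B.

**Proposition 4.1.** *Let $\eta=1/(100(l+1))$. In each iteration, choose any $r_i>0$ such that $u_i=M^{-1}a_i/r_i$ satisfies $(1+\eta)^{-1}\le\|u_i\|^2\le1$, and replace $r_i$ by $r_i\|u_i\|^2$ in (3.6) only. Under A1, A2 and A3, Theorem 3.1 holds for the modified algorithm, even if the only operations allowed outside the subroutine are $+,-,\times,/$ and comparisons.*

## 5 Conclusion

We have proved Kahalé's theorem under its original assumptions. The work done in the original proof by the volumetric cutting plane method is done here by Proposition 3.1, which rests on the cancellation produced by (3.6) and on the identity (3.10). The proof needs no barrier, no Newton step, no invariant of proximity to a center and no strong duality theorem.

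The constants have not been optimized, and we make no claim about bit complexity or practical speed. Methods with a lower cost per iteration are known (Jiang, Lee, Song and Wong 2020, Obozov and Gasnikov 2026), but their analysis is considerably longer.

## A Proof of Lemma 3.1

One of the probabilities of A2 satisfies $\beta^T(E_P(\phi)-\pi)=-\delta\|\beta\|_\infty$. Using it in (2.2) gives (3.1).

Given $P\in\mathbb P$, choose $\beta$ of norm $\delta$ such that $\beta^T(E_P(\phi)-\pi)=-\delta\|E_P(\phi)-\pi\|$. By A1, $(\beta,q)\in V$. Using this pair in (2.2) gives (3.2), since $\beta^T\pi\le\|\pi\|$.

The remaining calculation is that of (Kahalé 2016, Appendix A). If $(\beta,\gamma)\in V'$, then (3.1) shows that $\delta\|\beta\|_\infty\le2q+1$ and $|\beta^T\pi+\gamma|\le q+1\le R_0$. Thus $\|\beta\|_\infty\le R_0$ and
$$\|(\beta,\gamma)\|\le\|\beta\|(1+\|\pi\|)+R_0\le2R_0\sqrt l\,(1+\|\pi\|)\le R_1.\qquad\square$$

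## B Proof of Proposition 4.1

The norm of $y=M^{-1}a_i$ lies in $[\|y\|_\infty,\,l\|y\|_\infty]$. Bisect this interval, comparing squares with $y^Ty$, until its length is at most $\eta\|y\|_\infty/3$. This takes $O(\ln(2l))$ steps, and the upper endpoint is a valid choice of $r_i$.

It remains to check Proposition 3.1. The proofs of admissibility, (3.8), (3.10) and (3.12) use only $a_i=r_iMu_i$ and $\|u_i\|\le1$, and the analysis of Step 3 is unchanged. With the modified query, the sum that cancels in (3.8) is $\sum_{i\in I}r_i\|u_i\|^2z_i^Tu_k$. The coefficient of $\theta$ in (3.9) therefore becomes $\|u_k\|^2+\|A\|_F^2-l$.

Since $\kappa\ge2$, we have $\|u_k\|^2\ge1-\eta\kappa/2$. Since $\|A\|_F^2\le l\kappa$, we also have
$$\|B\|_F^2\le(1+\eta)\|A\|_F^2\le\|A\|_F^2+\eta l\kappa.$$
Taking traces in (3.10) now gives
$$\|u_k\|^2+\|A\|_F^2-l\ge\big(1-\eta(l+1)\big)\frac\kappa2=0.99\,\frac\kappa2.$$
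Each complete iteration thus raises $\Phi$ by at least $0.99/32-1/64-1/99>1/200$. Proposition 3.2 and the proof of Theorem 3.1 apply without change. $\square$
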